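# Optimal Recovery from Consecutive Clenshaw–Curtis Grids

Claude

*Autonomous unpublished manuscript*

**Abstract** The ReLU network construction of Herrmann, Opschoor and Schwab evaluates a map $f:[-1,1]^K\to\mathbb R$ on tensorized Clenshaw–Curtis grids of consecutive orders, and builds its output from the last grid alone. We ask how much information the discarded grids contain. Let $N$ be the number of points in the union of the grids of orders $n-L+1,\dots,n$. If $L\to\infty$ and $L/n\to0$, we prove that this union determines Chebyšev polynomial spaces of any fixed shape up to dimension $(1-o(1))N$. The norming constant of a space of dimension about $mn^K$ is $(n/L)^{(1+o(1))m}$ for large $m$ below this threshold. Consequently, the same points attain the optimal exponential recovery rate, including its constant, for every Bernstein polyellipse. For $L$ proportional to $n$ and $K\ge2$, the order of the exponent remains optimal but its constant does not. We also determine the minimax amplification of data errors, and realize the optimal rate by networks whose hidden layers do not depend on the data.

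**Keywords** Clenshaw–Curtis grids, norming sets, optimal recovery, exponential convergence, neural network construction.

**Mathematics Subject Classification** 41A17 · 41A46 · 41A63 · 65D05

## 1 Introduction

In [6, Algorithm 4.1], a deep neural network (DNN) surrogate of a holomorphic map is built by interpolation in the Clenshaw–Curtis grid
$$\Gamma_q:=\{\cos(j\pi/q):j=0,\dots,q\}^K.$$
The order $q$ is raised in unit steps, and each interpolant is tested on the preceding grid. A run from order $n_0$ to order $n$ therefore evaluates the map on
$$\Gamma_{n,L}:=\Gamma_{n-L+1}\cup\dots\cup\Gamma_n,\qquad L=n-n_0+2.$$
These grids are not nested. For fixed $n_0$, the run spends $N\asymp n^{K+1}$ evaluations for an error bound $\exp(-cn)$, and the returned network uses only $(n+1)^K$ of them.

*What accuracy and what stability can be obtained from all the values that have been computed?* Every discarded grid is coarser than the last one, and the union is very uneven. In the variables $\theta_i=\arccos x_i$, it leaves a gap of width $\pi/n$ along each face of the cube, however large $L$ is. We show that it can nevertheless be an asymptotically optimal sampling set.

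### 1.1 Previous Work

The exponential asymptotics of Kolmogorov widths of holomorphic functions are known in great generality; see [2] and its account of the work of Zakharyuta and Nivoche. For a given polyellipse, the optimal exponent can be reached by sparse interpolation as in [5], with nodes adapted to that polyellipse. Compressed sensing from random points needs no such adaptation. The rates in [1] hold with high probability and lose logarithmic factors in the number of samples. Sampling sets tailored to a given span of Chebyšev polynomials are constructed in [7]. In our problem the points are prescribed.

The closest work concerns bandlimited functions. Walnut [14] and Behmard and Faridani [3] prove sampling theorems on unions of different lattices, for spectra compatible with those lattices. Inverting a small matrix of aliases is the basis of generalized sampling [12]. Sets which sample all spectra of subcritical measure were found by Olevskii and Ulanovskii [11] and by Matei and Meyer [10]. We obtain a universality of this kind for $\Gamma_{n,L}$, with a norming constant which necessarily diverges.

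For $L=n$, the angles of the nodes are multiples of $\pi$ by multivariate Farey fractions. Mean values of trigonometric polynomials at univariate Farey fractions are the subject of the large sieve; see [4] for its spectrum and [13] for lower bounds. Also related are counts of torsion points on varieties [9] and Remez inequalities for discrete sets [15]. To our knowledge, neither the asymptotic unisolvency threshold of $\Gamma_{n,L}$ nor the two-sided bounds below have been obtained before.

Our proofs borrow three classical ideas: Prony's annihilating polynomial, the Phragmén–Lindelöf principle for division, and a count of concentrated functions in the spirit of Landau [8].

### 1.2 Contributions

Let $N=\#\Gamma_{n,L}$, and consider a Chebyšev polynomial space of fixed shape whose dimension is about $mn^K$. We prove three results.

(i) *Norming constants* (Theorem 2.1). For $C\le m\le L/C$, the best constant $\kappa$ in $\|p\|_{L^\infty}\le\kappa\max_{\Gamma_{n,L}}|p|$ satisfies
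$$\log\kappa\asymp m\log(en/L).$$
If $L/n\to0$ and $m\to\infty$, then $\log\kappa\sim m\log(n/L)$, and this holds whenever $\limsup m/L<1$. The threshold $1$ is best possible.

(ii) *Exact data* (Theorem 3.1). For functions bounded on a Bernstein polyellipse with radii $\rho_1,\dots,\rho_K$, the minimax error from $\Gamma_{n,L}$ is $\exp(-\Theta(N^{1/K}))$ for all $L\le n$. If $K\ge2$ and $L\to\infty$, it equals
$$\exp\Big(-(1+o(1))\big(K!\,N\textstyle\prod_i\log\rho_i\big)^{1/K}\Big)$$
if and only if $L/n\to0$. No set of $N$ points has a larger exponent, and every single tensor grid misses it by at least the factor $(K!)^{1/K}$.

(iii) *Corrupted data* (Theorem 3.3). We find the asymptotics of the logarithm of the unavoidable noise amplification.

### 1.3 Notation

The dimension $K$ is fixed, and $Q:=[-1,1]^K$. We write $|a|$ for the maximum norm of a vector and $|B|$ for the Lebesgue measure of a set. The supremum norm is $\|\cdot\|$, taken over $Q$ for functions of $x$ and over $\mathbb R^K$ for functions of $\theta$. The tensorized Chebyšev polynomials are $T_k$, $k\in\mathbb N_0^K$.

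The Fourier coefficients of a trigonometric polynomial $u$ are $\hat u(k)$. Its degree is the largest $|k|$ with $\hat u(k)\neq0$. We put $\operatorname{sinc}x=\sin(x)/x$. Positive constants $c,C$ may change between occurrences and never depend on $n$, $L$ or the degree parameter $d$.

### 1.4 Outline

Section 2 contains the estimates for polynomials. Section 3 applies them to holomorphic functions, and Section 4 to DNN construction. Section 5 concludes.

## 2 Polynomial Sampling on Consecutive Grids

Let $B\subset[0,\infty)^K$ be compact, with $|B|>0$ and $|\partial B|=0$. For $d>0$ and integers $1\le L\le n$, define
$$\mathbb P_d:=\operatorname{span}_{\mathbb R}\{T_k:k\in dB\cap\mathbb N_0^K\},\qquad m:=|B|(d/n)^K,$$
$$\kappa(d):=\sup_{0\ne p\in\mathbb P_d}\frac{\|p\|}{\max_{\Gamma_{n,L}}|p|}.$$
As $d\to\infty$, we have $\dim\mathbb P_d\sim mn^K$. Since $N\le L(n+1)^K$, it follows for every fixed $\delta>0$ that $\kappa(d)=\infty$ if $m\ge(1+\delta)L$ and $n$ is large.

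**Theorem 2.1** *For every $\delta\in(0,1)$ there is $C=C(K,B,\delta)\ge2$ such that, whenever*
$$C\le m\le\min\{L/(1+\delta),\,n/C\},$$
*we have*
$$\log\kappa(d)\le(1+\delta)\,m\log(n/L)+Cm,\tag{2.1}$$
$$\log\kappa(d)\ge\max\big\{(1-\delta)\,m\log(n/L)-Cm,\ m/C\big\}.\tag{2.2}$$

In this range, therefore, $\log\kappa(d)\asymp m\log(en/L)$. Since $L\log(n/L)\le n$ and $Cm\le n$, we also have
$$\log\kappa(d)\le2n.\tag{2.3}$$

For the proof we rescale $d$ so that $B\subset[0,1]^K$. Put $t:=d/n$, which we may assume large, and
$$\Omega:=\{y\in\mathbb R^K:(|y_1|,\dots,|y_K|)\in B\}.$$
The substitution $g(\theta)=p(\cos\theta_1,\dots,\cos\theta_K)$ identifies $\mathbb P_d$ with the real trigonometric polynomials which are even in each variable and have spectrum in $d\Omega$. The grid $\Gamma_q$ corresponds to $(\pi/q)\mathbb Z^K$.

### 2.1 A Sampling Formula

On the grid of order $n$, a frequency has at most about $m$ aliases in $d\Omega$. We use one further grid to eliminate each of them. This reconstructs $gP$ for a known trigonometric polynomial $P$.

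Fix $\varepsilon\in(0,1/2]$ with $|\Omega+3\varepsilon Q|\le(1+\delta/2)|\Omega|$. Assume $t\ge1/\varepsilon$, $\delta m\ge2$ and $(1+\delta)m\le L$. For now, assume also
$$L\le c_0n,\qquad c_0:=\varepsilon|B|/(4\cdot5^K).\tag{2.4}$$
Set
$$\mathcal A:=\{a\in\mathbb Z^K:0<|a|\le2t\},\qquad M:=\#\mathcal A,\qquad h:=\varepsilon d,$$
$$\nu:=\lfloor(1+\delta/2)m\rfloor,\qquad s:=\lfloor(L-1)/\nu\rfloor,\qquad\gamma:=sM/n.$$
Then $m\le\nu\le L-1$ and $\nu\le2t^K\le M\le(5t)^K$. Hence $s\ge L/(4\nu)$, and
$$L/(4n)\le\gamma\le\varepsilon/4.\tag{2.5}$$
We use the orders $q_j:=n-js$, $0\le j\le\nu$. They satisfy $q_j\ge n-L+1\ge n/2$.

For $a\in\mathbb Z^K$ let $z_a(\theta):=e^{2is\,a\cdot\theta}$, and put
$$P:=\prod_{a\in\mathcal A}(1-z_a),\qquad W:=\prod_{a\in\mathcal A}\big(|1-z_a|+\gamma\big).$$
The degree of $P$ is at most $4stM=4\gamma d\le h$.

We localize in frequency near the points of $\mathcal Y:=\{y\in h\mathbb Z^K:|y|\le d+2h\}$. Their number is bounded in terms of $K$ and $\varepsilon$. For $y\in\mathcal Y$ let
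$$\mathcal A_y:=\{a\in\mathcal A:y+2na\in d\Omega+2hQ\}.$$
The cubes $y+2na+nQ$, $a\in\mathcal A_y$, have disjoint interiors and lie in $d(\Omega+3\varepsilon Q)$. Comparing volumes gives $\#\mathcal A_y\le\nu$. We may thus define trigonometric polynomials $G_{y,j}$ by
$$F_y(X):=\prod_{a\in\mathcal A_y}(X-z_a)\prod_{a\in\mathcal A\setminus\mathcal A_y}(1-z_a)=\sum_{j=0}^{\nu}G_{y,j}X^j.$$
Finally, with $r:=M+2$, let
$$\psi(x):=\frac h{2\pi}\operatorname{sinc}\Big(\frac{hx}2\Big)\operatorname{sinc}^r\Big(\frac{hx}{2r}\Big),\qquad\Psi_y(\theta):=e^{iy\cdot\theta}\prod_{i=1}^K\psi(\theta_i).$$

**Lemma 2.2** *If $g$ has spectrum in $d\Omega$, then for all $\theta\in\mathbb R^K$*
$$(gP)(\theta)=\sum_{y\in\mathcal Y}\sum_{j=0}^\nu\Big(\frac\pi{q_j}\Big)^K\sum_{\sigma\in(\pi/q_j)\mathbb Z^K}\Psi_y(\theta-\sigma)\,G_{y,j}(\sigma)\,g(\sigma).\tag{2.6}$$

*Proof* **Step 1.** The discrete Fourier coefficients of a trigonometric polynomial $u$ are
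$$S_q[u](k):=(2q)^{-K}\sum_{\sigma\in\frac\pi q\{0,\dots,2q-1\}^K}u(\sigma)e^{-ik\cdot\sigma}=\sum_{a\in\mathbb Z^K}\hat u(k+2qa).$$
Because $\hat u(k+2q_ja)=\widehat{uz_a^j}(k+2na)$, we obtain
$$\sum_{j=0}^\nu S_{q_j}[gG_{y,j}](k)=\sum_{a\in\mathbb Z^K}\widehat{gF_y(z_a)}(k+2na).\tag{2.7}$$
The term $a=0$ is $\widehat{gP}(k)$. If $|k-y|\le h$, all other terms vanish:

- For $a\in\mathcal A_y$, we have $F_y(z_a)=0$.
- For $a\in\mathcal A\setminus\mathcal A_y$, the spectrum of $gF_y(z_a)$ lies in $d\Omega+hQ$, which does not contain $k+2na$.
- For $|a|>2t$, the degree of $gF_y(z_a)$ is at most $d+2sM|a|\le d+n|a|/4$. Since $|k|\le d+3h\le5d/2$ and $n|a|>2d$, we have $|k+2na|>d+n|a|/4$.

**Step 2.** The transform $\hat\psi(\xi)=\int\psi(x)e^{-i\xi x}\,dx$ is the convolution of the indicator of $[-h/2,h/2]$ with a probability density on that interval. Therefore $\hat\Psi_y$ is supported in $y+hQ$, and $\sum_{y\in\mathcal Y}\hat\Psi_y(k)=1$ for $|k|\le d+h$. This range contains the spectrum of $gP$.

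Multiply (2.7) by $\hat\Psi_y(k)e^{ik\cdot\theta}$ and sum over $k$ and $y$. By Step 1, the right-hand side becomes $(gP)(\theta)$. Poisson's formula
$$\sum_{k\in\mathbb Z^K}\hat\Psi_y(k)e^{ik\cdot\theta}=(2\pi)^K\sum_{l\in\mathbb Z^K}\Psi_y(\theta+2\pi l)$$
turns the left-hand side into the sum in (2.6). ∎

### 2.2 Upper Bound on the Norming Constant

The coefficients $G_{y,j}$ contain all but at most $\nu$ of the factors of $P$. Retaining these factors in the estimate is what gives the sharp constant in (2.1).

**Lemma 2.3** *Under the assumptions of Section 2.1, let $g$ correspond to $p\in\mathbb P_d$ with $\max_{\Gamma_{n,L}}|p|\le1$. Then $|gP|\le C^M\gamma^{-\nu}W$ on $\mathbb R^K$.*

*Proof* Since $4st=4\gamma d/M$, every $a\in\mathcal A$ satisfies
$$|1-z_a(\sigma)|\le\big(|1-z_a(\theta)|+\gamma\big)\prod_{i}\big(1+4d|\theta_i-\sigma_i|/M\big).$$
Each factor of $W$ is at least $\gamma$, and $\gamma\le1$. Hence
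$$|G_{y,j}(\sigma)|\le2^M\gamma^{-\nu}W(\theta)\prod_i\big(1+4d|\theta_i-\sigma_i|/M\big)^M.$$
From $|\operatorname{sinc}x|\le2/(1+|x|)$ and $r\le2M$ we get
$$|\psi(x)|\,(1+4d|x|/M)^M\le2^r(16/\varepsilon)^M\,h\,\big(1+h|x|/(2r)\big)^{-2}.$$
Moreover, comparison with an integral gives, for $q\ge n/2$ and $x\in\mathbb R$,
$$\frac\pi q\sum_{x'\in(\pi/q)\mathbb Z}h\Big(1+\frac{h|x-x'|}{2r}\Big)^{-2}\le\frac{\pi h}q+4r\le CM.$$
Insert these three estimates in (2.6). Factors polynomial in $M$ are absorbed in $C^M$. ∎

**Lemma 2.4** *If a real trigonometric polynomial $g$ of degree at most $d$ satisfies $|gP|\le W$ on $\mathbb R^K$, then $\|g\|\le C^M$.*

*Proof* **Step 1.** We choose a direction transversal to the zeros of $P$. Let $v$ be uniformly distributed in $Q$. If $|a|=l\in[1,2t]$, the density of $a\cdot v$ is at most $1/(2l)$, so
$$\mathbb E\log\Big(2+\frac t{|a\cdot v|}\Big)\le\int_0^1\log\frac{5t}{lx}\,dx=1+\log\frac{5t}l.$$
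There are at most $Ct^{K-1}$ vectors with $|a|=l$, and $\sum_{l\le2t}(1+\log(5t/l))\le Ct$. Thus some $v\in Q$ satisfies
$$\prod_{a\in\mathcal A}\big(2+t/|a\cdot v|\big)\le C^M.\tag{2.8}$$

**Step 2.** Fix $\theta\in\mathbb R^K$. For $\zeta\in\mathbb C$ put $w_a(\zeta):=z_a(\theta+\zeta v)^{\operatorname{sign}(a\cdot v)}$, so that $|w_a(\zeta)|=\exp(-2s|a\cdot v|\operatorname{Im}\zeta)$. The function
$$V(\zeta):=e^{iKd\zeta}g(\theta+\zeta v)\prod_{a\in\mathcal A}\frac{1-w_a(\zeta)}{1+\gamma-w_a(\zeta)}$$
is holomorphic and bounded on the closed upper half-plane. For $|w|=1$,
$$|1+\gamma-w|^2=\gamma^2+(1+\gamma)|1-w|^2\ge\tfrac14(\gamma+|1-w|)^2.$$
Hence $|V|\le2^M$ on $\mathbb R$, and by the Phragmén–Lindelöf principle on the whole half-plane.

On the line $\operatorname{Im}\zeta=M/d$ we have $|w_a|=e^{-x_a}$ with $x_a=2\gamma|a\cdot v|/t$. Using $(1-e^{-x})^{-1}\le1+1/x$, we find
$$\Big|\frac{1+\gamma-w_a}{1-w_a}\Big|\le1+\gamma+\frac\gamma{x_a}\le2+\frac t{|a\cdot v|}.$$
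By (2.8), $|g(\theta+\zeta v)|\le C^M$ on this line. The same holds on the conjugate line, because $g$ is real. The three lines theorem gives $|g(\theta)|\le C^M$. ∎

*Proof of (2.1).* Under (2.4), Lemmas 2.3 and 2.4 and (2.5) yield
$$\kappa(d)\le C^M\gamma^{-\nu}\le C^M(4n/L)^\nu.$$
This implies (2.1), since $\nu\le(1+\delta)m$ and $M\le5^Km/|B|$.

If $L>c_0n$, use only the last $L':=\lfloor c_0n\rfloor$ grids. For $1\le m\le c_0n/4$ we have $L'\ge c_0n/2\ge2m$. The case just proved then gives $\log\kappa(d)\le Cm$. ∎

### 2.3 Lower Bound on the Norming Constant

Near $\theta=0$, the nodes $\pi j/q$ with fixed $j\in\mathbb N_0^K$ lie on a short radial segment. We construct a polynomial which is concentrated near $0$ and vanishes to high order along these segments.

*Proof of (2.2).* The parameters $\varepsilon$ and $r$ are chosen anew. Let $B_\varepsilon:=\{y\in B:y+\varepsilon Q\subset\Omega\}$. Since $|\partial B|=0$, we can fix $0<\varepsilon\le\min\{|B|,1/2\}$ such that
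$$|B_{2\varepsilon}|>(1-\delta/4)(1+\varepsilon)^{2K}|B|.\tag{2.9}$$
Let $\ell,r\in\mathbb N$ with $r\le2n$, and put
$$J:=\lfloor\varepsilon^2d/(8r)\rfloor,\qquad R:=(1+\varepsilon)\pi/J.$$
For large $t$ we have $J\ge2$ and $J\ge\varepsilon^2d/(16r)$.

**Step 1.** We construct a window. Let $w$ be the convolution of the $2\pi$-periodic indicator of $\{|x|\le(1+\varepsilon/2)\pi/J\}$ with the probability density proportional to $\operatorname{sinc}^{2r}(\varepsilon dx/(2r))$. Then $w$ is an even trigonometric polynomial of degree at most $\varepsilon d$, and $0\le w\le1$.

For $|x|\ge\varepsilon\pi/(2J)$, the argument of the sinc function has modulus at least $6$. Also $\operatorname{sinc}^{2r}x\ge2/3$ for $|x|\le r^{-1/2}$. The mass of the density on $|x|\ge\varepsilon\pi/(2J)$ is therefore at most
$$\frac{2\cdot6^{1-2r}}{2r-1}\cdot\frac{3\sqrt r}4\le4^{-r}.$$
Consequently $w\ge3/4$ on $[-\pi/J,\pi/J]$ and $w\le4^{-r}$ on $[R,\pi]$.

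**Step 2.** Let $U$ be the span of the functions $\prod_i\cos(Jk_i\theta_i)$ with $k\in\mathbb N_0^K$ and $Jk\in dB_\varepsilon$. Since $J/d\le\varepsilon$, rounding down any point of $(d/J)B_{2\varepsilon}$ produces such a $k$. Thus
$$\dim U\ge(d/J)^K|B_{2\varepsilon}|=m\,(n/J)^K\,|B_{2\varepsilon}|/|B|.\tag{2.10}$$
For $u\in U$, the function $g(\theta):=u(\theta)\prod_iw(\theta_i)$ corresponds to an element of $\mathbb P_d$. As $u$ has period $2\pi/J$ in each variable, $\|g\|\ge(3/4)^K\|u\|$. It follows that
$$|g|\le(4/3)^K4^{-r}\|g\|\quad\text{on }[0,\pi]^K\setminus[0,R]^K.$$

**Step 3.** Put $\xi:=nR/\pi=(1+\varepsilon)n/J$. For every $j\in\mathbb N_0^K$ with $|j|\le\xi$, require $\tau\mapsto g(\tau\pi j/n)$ to vanish to order at least $\ell$ at $\tau=1$. For $j=0$ this is a single condition. A nonzero solution $u$ therefore exists if
$$1+\ell\big((\lfloor\xi\rfloor+1)^K-1\big)<\dim U.\tag{2.11}$$
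Consider a node $\theta=\pi j/q\in[0,R]^K$ with $n-L<q\le n$. Then $|j|\le\xi$ and $|\theta-\pi j/n|\le RL/n$. Taylor's formula and Bernstein's inequality give
$$|g(\theta)|\le\frac{(KdRL/n)^\ell}{\ell!}\|g\|\le\Big(\frac{C_1rL}{\ell n}\Big)^\ell\|g\|,\qquad C_1:=32\pi eK/\varepsilon^2.$$
So (2.11) implies
$$\kappa(d)^{-1}\le\max\Big\{(4/3)^K4^{-r},\ \Big(\frac{C_1rL}{\ell n}\Big)^\ell\Big\}.\tag{2.12}$$

**Step 4.** First take $\ell=\lfloor(1-\delta/4)m\rfloor$ and $r=\lceil m\log(en/L)\rceil$. Then $r\le2L\log(en/L)\le2n$, and
$$\xi\ge\frac{8r}{\varepsilon^2t}\ge\frac{8|B|t^{K-1}}{\varepsilon^2}\ge\frac1\varepsilon.$$
The left side of (2.11) is thus at most $\ell(1+\varepsilon)^{2K}(n/J)^K$, and (2.11) follows from (2.9) and (2.10). For large $m$ we have $\ell\ge(1-\delta/2)m$ and $r/\ell\le4\log(en/L)$. Since
$$\log\big(4C_1\log(en/L)\big)\le\tfrac\delta2\log(n/L)+C,$$
(2.12) gives $\log\kappa(d)\ge(1-\delta)m\log(n/L)-Cm$.

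Next take $\ell=\lfloor4^{-K-1}m\rfloor$ and $r=\lfloor\ell/(4C_1)\rfloor$. Both are positive for large $m$, and $r\le n$. We have
$$(\lfloor\xi\rfloor+1)^K-1\le(2\xi)^K\le(4n/J)^K$$
and $|B_{2\varepsilon}|\ge|B|/2$, so the left side of (2.11) is at most $1+\frac12\dim U$. Also $\dim U\ge(8/\varepsilon^2)|B|/2\ge4$. Hence (2.11) holds, and (2.12) gives $\kappa(d)\ge(3/4)^K4^r$. For large $m$ this is at least $e^{m/C}$. The proof of Theorem 2.1 is complete. ∎

## 3 Recovery of Multivariate Holomorphic Functions

For $\rho\in(1,\infty)^K$, let $\mathcal E_\rho$ be the product of the ellipses $\{(z+z^{-1})/2:1\le|z|\le\rho_i\}$. Let $\mathcal H_\rho$ consist of the maps $f:Q\to\mathbb R$ with a holomorphic extension to $\mathcal E_\rho$ of modulus at most $1$. For a finite set $\Gamma\subset Q$ and $\eta\ge0$, the minimax error is
$$E(\Gamma,\eta):=\inf_{\mathcal R}\ \sup\Big\{\|f-\mathcal R(\breve f)\|:f\in\mathcal H_\rho,\ \breve f\in\mathbb R^\Gamma,\ \max_\Gamma|f-\breve f|\le\eta\Big\}.$$
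The infimum is over all maps $\mathcal R:\mathbb R^\Gamma\to C(Q)$. From now on, constants may depend on $\rho$, and
$$B:=\Big\{y\in[0,\infty)^K:\sum_iy_i\log\rho_i\le1\Big\},\qquad b:=|B|^{-1/K}=\Big(K!\prod_i\log\rho_i\Big)^{1/K}.$$
Thus $\mathbb P_d$ is a space of weighted total degree $d$, with $\dim\mathbb P_d\sim(d/b)^K$ and $m=(d/(bn))^K$.

We recall some standard estimates. The Chebyšev coefficients of $f\in\mathcal H_\rho$ obey $|f_k|\le2^K\prod_i\rho_i^{-k_i}$. This is [6, Lemma 2.1], whose contour argument applies unchanged to unequal radii. The truncation $p_*\in\mathbb P_d$ of the Chebyšev series therefore satisfies, uniformly in $f$,
$$\|f-p_*\|_{W^{1,\infty}(Q)}\le e^{-(1+o(1))d},\qquad d\to\infty.\tag{3.1}$$
The coefficients of $p\in\mathbb P_d$ are at most $2^K\|p\|$, and $|T_k|\le\prod_i\rho_i^{k_i}$ on $\mathcal E_\rho$. Hence
$$\max_{\mathcal E_\rho}|p|\le2^K(\dim\mathbb P_d)\,e^d\|p\|.\tag{3.2}$$
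If $f\in\mathcal H_\rho$ and $|f|\le\eta$ on $\Gamma$, then both $f$ and $-f$ are compatible with zero data, so $E(\Gamma,\eta)\ge\|f\|$. In particular,
$$E(\Gamma,0)\ge e^{-(1+o(1))d}\quad\text{if some }0\ne p\in\mathbb P_d\text{ vanishes on }\Gamma.\tag{3.3}$$
Counting dimensions shows that every set $\Gamma$ of $N$ points satisfies
$$-\log E(\Gamma,0)\le(1+o(1))\,bN^{1/K}.\tag{3.4}$$

Finally, suppose $\kappa(d)<\infty$, and let $\breve p\in\mathbb P_d$ be the least squares fit to $\breve f$ on $\Gamma_{n,L}$. On this set, $\breve p-p_*$ is an orthogonal projection of $\breve f-p_*$. Thus
$$\|\breve p-p_*\|\le\kappa(d)\sqrt N\,\big(\|f-p_*\|+\eta\big).\tag{3.5}$$

### 3.1 Recovery from Exact Function Values

**Theorem 3.1** *Let $n\to\infty$, $1\le L=L(n)\le n$ and $N=\#\Gamma_{n,L}$. For every $\rho\in(1,\infty)^K$ the following hold.*

*(i) Uniformly in $L$, we have $N\asymp Ln^K$ and $-\log E(\Gamma_{n,L},0)\asymp N^{1/K}$.*

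*(ii) If $L\to\infty$ and $L/n\to0$, then $N\sim Ln^K$ and $-\log E(\Gamma_{n,L},0)\sim bN^{1/K}$.*

*(iii) If $K\ge2$ and $L\ge\lambda n$ with fixed $\lambda\in(0,1]$, there is $c=c(K,\rho,\lambda)>0$ such that $-\log E(\Gamma_{n,L},0)\le(1-c)\,bN^{1/K}$ for large $n$.*

*Proof* **Step 1.** We prove (ii). Fix $\delta\in(0,1)$ and choose $d$ so that $m=L/(1+\delta)$. Theorem 2.1 applies for large $n$, so
$$\dim\mathbb P_d\le N\le L(n+1)^K.$$
Since $n=o(d)$, (2.3), (3.1) and (3.5) give
$$E(\Gamma_{n,L},0)\le e^{-(1+o(1))d},\qquad d=b\big(Ln^K/(1+\delta)\big)^{1/K}.$$
As $\delta$ is arbitrary, these estimates and (3.4) prove (ii).

**Step 2.** We prove (i). Let $C$ be the constant of Theorem 2.1 for $\delta=1/2$, and choose $m=L/C$. If $L$ exceeds a suitable constant $L_0$, the theorem applies and $d\ge8n$. As in Step 1, $N\ge\dim\mathbb P_d\ge cLn^K$, and the error is at most $e^{-d/2}$ for large $n$.

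If $L\le L_0$, then $N\asymp n^K$. Interpolation on $\Gamma_n$, whose Lebesgue constant is $O(\log^Kn)$, has error at most $e^{-cn}$. In both cases the converse bound is (3.4).

**Step 3.** For (iii), we first find a polynomial of low degree which vanishes at disproportionately many nodes. Let $A=\alpha n^{1/K}$, with a small $\alpha\in(0,1/2)$. Constants in Steps 3 and 4 do not depend on $\alpha$.

Let $\mathcal P$ be the set of primitive vectors $a\in\mathbb Z^K$ with $|a|\le A$. Then $\#\mathcal P\asymp A^K$. The product $\prod_{a\in\mathcal P}(1-e^{ia\cdot\theta})$ is real and even in each variable. It therefore corresponds to a nonzero $p_1\in\mathbb P_{d_1}$ with $d_1\le CA^{K+1}$.

Let $\mathcal T_a$ be the set of $\theta\in(\mathbb R/2\pi\mathbb Z)^K$ which satisfy $a\cdot\theta=0$ and have exact order $2q$ for some $q\in((1-\lambda/2)n,n]$. The coordinatewise cosine maps $\bigcup_a\mathcal T_a$ to zeros of $p_1$ in $\Gamma_{n,L}$, and is at most $2^K$-to-one.

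After a change of basis in $GL_K(\mathbb Z)$ we may take $a=(1,0,\dots,0)$. Write $\theta=\pi j/q$ with $j$ taken modulo $2q$. Counting those $j$ for which $j_1=0$ and $j_2$ is a unit gives
$$\#\mathcal T_a\ge\sum_{(1-\lambda/2)n<q\le n}\varphi(2q)(2q)^{K-2}\ge cn^K.$$
Here $\varphi$ is Euler's function, and we used $\varphi(2q)\ge\varphi(q)$ and $\sum_{q\le x}\varphi(q)\sim3x^2/\pi^2$.

For $a'\in\mathcal P\setminus\{\pm a\}$, let $\Delta\in[1,2A^2]$ be the greatest common divisor of the $2\times2$ minors of $(a,a')$. We can choose the basis so that also $a'=(*,\Delta,0,\dots,0)$. Points of $\mathcal T_a\cap\mathcal T_{a'}$ then satisfy $j_1\equiv\Delta j_2\equiv0\pmod{2q}$.

If $K=2$, then $j_2$ is a unit and $0<\Delta<2q$, so the intersection is empty. If $K\ge3$, let $\tau(\Delta)$ be the number of divisors of $\Delta$. Then
$$\#(\mathcal T_a\cap\mathcal T_{a'})\le(2n)^{K-2}\sum_{l\le2n}\gcd(\Delta,l)\le(2n)^{K-1}\tau(\Delta).$$
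At least half of the divisors $l$ of $\Delta$ satisfy $l\le2A$. Moreover, $l\mid\Delta$ means that $a'$ is a multiple of $a$ modulo $l$. For fixed $a$ and $l\le2A$, this leaves at most $l(4A/l)^K$ vectors $a'$. Since $K\ge3$, summing over $l$ gives $\sum_{a'}\tau(\Delta)\le CA^K$.

Apply Bonferroni's inequality to one representative of each pair $\pm a$. In both cases,
$$\#\bigcup_{a\in\mathcal P}\mathcal T_a\ge cA^Kn^K-CA^{2K}n^{K-1}=(c\alpha^K-C\alpha^{2K})\,n^{K+1}.$$
By (i), $N\asymp n^{K+1}$. So for small $\alpha$ and large $n$, the polynomial $p_1$ vanishes at no fewer than $c\alpha^KN$ nodes, while $d_1\le C\alpha^{K+1}N^{1/K}$.

**Step 4.** By a dimension count, some nonzero $p_2\in\mathbb P_{d_2}$ vanishes at the remaining nodes, with $d_2=(1+o(1))\,b\,((1-c\alpha^K)N)^{1/K}$. Then $p_1p_2\in\mathbb P_{d_1+d_2}$ is nonzero and vanishes on $\Gamma_{n,L}$, and
$$d_1+d_2\le\big(1-c\alpha^K/K+C\alpha^{K+1}+o(1)\big)\,bN^{1/K}.$$
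Fix $\alpha$ small enough and apply (3.3). ∎

*Remark 3.2* Consider any tensor grid with $N=N_1\cdots N_K$ points. For each $i$, a polynomial of degree $N_i$ in $x_i$ alone vanishes on it, and
$$\min_iN_i\log\rho_i\le(K!)^{-1/K}\,bN^{1/K}.$$
By (3.3), its exponent falls short of that in (ii) by at least the factor $(K!)^{1/K}$. This holds even if the grid is adapted to $\rho$. It holds in particular if the grids in [6] are made nested by doubling their order.

### 3.2 Recovery from Approximate Function Values

The next result concerns data which are more accurate than the last grid alone can exploit.

**Theorem 3.3** *Let $n\to\infty$, let $L\le n$ and $\eta\in(0,1)$ depend on $n$, and assume*
$$\mu:=\Big(\frac{\log(1/\eta)}{bn}\Big)^K\to\infty.$$
*(i) There is $c=c(K,\rho)>0$ such that $\mu\le cL$ implies $\log\big(E(\Gamma_{n,L},\eta)/\eta\big)\asymp\mu\log(en/L)$.*

*(ii) If $L/n\to0$ and $\limsup\mu/L<1$, then*
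$$E(\Gamma_{n,L},\eta)=\eta\,(n/L)^{(1+o(1))\mu}.$$

*Proof* Let $d_\pm:=(1\pm\delta)\log(1/\eta)$, corresponding to $m_\pm=(1\pm\delta)^K\mu$. In (i), take $\delta=1/2$ and $c$ small. In (ii), take any sufficiently small $\delta>0$. Theorem 2.1 then applies to both degrees for large $n$. It suffices to show
$$\kappa(d_-)\le E(\Gamma_{n,L},\eta)/\eta\le5\kappa(d_+),$$
and in (ii) to let $\delta\to0$ afterwards.

By (3.1), the truncation $p_*\in\mathbb P_{d_+}$ satisfies $\|f-p_*\|\le\eta$ for large $n$. Let $p\in\mathbb P_{d_+}$ minimize $\max_{\Gamma_{n,L}}|p-\breve f|$. Then $|p-p_*|\le4\eta$ on $\Gamma_{n,L}$, so $\|f-p\|\le\eta+4\kappa(d_+)\eta$. This proves the upper bound.

For the lower bound, choose $p\in\mathbb P_{d_-}$ with $\max_{\Gamma_{n,L}}|p|=1$ and $\|p\|=\kappa(d_-)$. By (2.3), (3.2) and $n=o(\log(1/\eta))$,
$$\max_{\mathcal E_\rho}|\eta p|\le\eta\,e^{2n}e^{(1+o(1))d_-}\le1$$
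for large $n$. Thus $\pm\eta p\in\mathcal H_\rho$ are compatible with zero data, and $E(\Gamma_{n,L},\eta)\ge\eta\kappa(d_-)$. ∎

## 4 Construction of ReLU DNN Approximations

We use the following consequence of [6, Proposition 3.3]. Let $D\ge2$, $\Lambda\subset\{0,\dots,D\}^K$ and $\beta\in(0,1/2)$. There is an explicit ReLU DNN with outputs $\tilde T_k$, $k\in\Lambda$, such that $\|T_k-\tilde T_k\|_{W^{1,\infty}(Q)}\le\beta$. Its size, the number of nonzero weights and biases, is at most $C(\#\Lambda+D)\log(D/\beta)$. Its depth is at most $C(\log^3D+\log D\,\log(1/\beta))$.

**Corollary 4.1** *Let $L\to\infty$, $L/n\to0$ and $\delta\in(0,1)$. For large $n$ there are ReLU DNNs $\Phi^{\breve f}$ of size $O(N^{1+1/K})$ and depth $O(N^{1/K}\log N)$ such that*
$$\|f-\Phi^{\breve f}\|_{W^{1,\infty}(Q)}\le\exp\big(-(1-\delta)\,bN^{1/K}\big)+e^{o(n)}\max_{\Gamma_{n,L}}|f-\breve f|$$
*for all $f\in\mathcal H_\rho$ and all data $\breve f$ on $\Gamma_{n,L}$. The hidden layers are independent of the data, and the output weights depend linearly on them.*

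*Proof* Put $d=(1-\delta/2)bN^{1/K}$ and $\eta=\max_{\Gamma_{n,L}}|f-\breve f|$. Since $N\sim Ln^K$, Theorem 2.1 applies with $\delta/2$ in place of $\delta$. It gives $\log\kappa(d)\le CL\log(en/L)=o(n)$.

Let $\breve p=\sum_k\breve p_kT_k$ be the least squares fit in $\mathbb P_d$. By (3.1), (3.5) and Markov's inequality,
$$\|f-\breve p\|_{W^{1,\infty}(Q)}\le e^{-(1+o(1))d}+e^{o(n)}\eta.$$
In particular, $\sum_k|\breve p_k|\le2^K(\dim\mathbb P_d)\|\breve p\|\le e^{o(n)}(1+\eta)$.

Take $\Lambda=dB\cap\mathbb N_0^K$ and $\beta=e^{-d}$, and set $\Phi^{\breve f}:=\sum_k\breve p_k\tilde T_k$. The additional error is at most $e^{-d+o(n)}(1+\eta)$. The size and depth bounds follow from $D=O(d)$ and $\#\Lambda\le N$. ∎

The relation between network size and accuracy has the same order as in [6]. The improvement lies in the number of function evaluations.

## 5 Conclusions

Each discarded grid carries about as much information as the retained one. Using all of them turns the bound $\exp(-cN^{1/(K+1)})$ for a run of [6, Algorithm 4.1] with fixed starting order into $\exp(-cN^{1/K})$, with no further evaluations. A window of $L$ consecutive grids with $1\ll L\ll n$ attains the optimal constant as well. The points do not depend on the polyellipse, although the fitting space does. The price is an amplification of data errors, which Theorem 3.3 shows no method can avoid.

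The results are asymptotic for fixed $K$, and we have not tracked the dependence of the constants on $K$. For $L\asymp n$ we have determined the orders of the recovery exponent and of $\log\kappa$. Their leading constants remain open.
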